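# The limits of neighborhood smoothing with common neighbor counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood smoothing estimates the edge probabilities of a network by averaging over similar nodes, with similarity judged from counts of common neighbors. For piecewise Lipschitz graphons its mean squared error is known to be at most of order $(\log n/n)^{1/2}$, the square root of the minimax rate. We show that no way of comparing the counts of two nodes improves the exponent. For every $\epsilon>0$ we construct smooth graphons of bounded rank on which every label-invariant dissimilarity computed from two rows of the adjacency matrix and its square leads to an error of at least $n^{-1/2-\epsilon}$. This holds even if the dissimilarity is designed for the true graphon and an oracle picks a bandwidth for each node. For the dissimilarity of Zhang, Levina and Zhu, the known rate is sharp including the logarithm, and symmetrizing the estimate raises its worst-case squared row-wise error to order at least $(\log n/n)^{1/3}$.

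## 1. Introduction

Many procedures in network analysis begin by deciding which nodes play similar roles. We study how well this can be done from common neighbors when the goal is to estimate edge probabilities. We observe a symmetric matrix $A\in\{0,1\}^{n\times n}$. Given independent uniform latent positions $\xi_1,\dots,\xi_n$ in $[0,1]$, the entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $P_{ij}=f(\xi_i,\xi_j)$. The symmetric function $f$ is the graphon, and $P$ is the target.

For Lipschitz graphons, Gao et al. (2015) showed that the minimax mean squared error is of order $\log n/n$, and attained it by a combinatorial search. Singular value thresholding runs in polynomial time and attains $n^{-2/3}$ (Xu, 2018). Luo & Gao (2024) gave a lower bound of $n^{-3/4}$, up to logarithms, for low-degree polynomial estimators.

Zhang et al. (2017) introduced neighborhood smoothing, which estimates row $i$ of $P$ by averaging those rows of $A$ whose common neighbor counts resemble the counts of node $i$. They proved the rate $(\log n/n)^{1/2}$. The method has since been adapted to hierarchical clustering (Eldridge et al., 2016), change-point detection (Zhao et al., arXiv:1908.01823) and edge-wise inference (Aalipur & Kilby, arXiv:2602.02319). Other norms of the same counts appear in graph limit theory (Lovász & Szegedy, 2010) and in econometrics (Auerbach, 2022).

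Averaging over the $n^{2/3}$ nodes with the nearest latent positions would give the rate $n^{-2/3}$. One might therefore hope to improve the method with larger neighborhoods and a better comparison of the counts. Zhang et al. (2017) remark, without proof, that the rate of their own procedure cannot be improved. They also leave open whether their row-wise bound survives symmetrization.

In this paper we show that the obstacle is a lack of information in the counts being compared. Our main theorem rules out any exponent above $1/2$ for a class of dissimilarities on which we place no continuity, monotonicity or computational restriction. A second construction confirms the remark of Zhang et al. (2017) up to a constant factor, and shows that their row-wise bound fails for the symmetrized estimator.

## 2. Two-step neighborhood smoothing and its error rate

### 2.1. The estimators

Given a dissimilarity $D(i,j)$ and thresholds $t_1,\dots,t_n$, let
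$$
\mathcal N_i=\{j\ne i: D(i,j)\le t_i\},\qquad \tilde P_{il}=\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}A_{jl},\qquad \hat P=\frac{\tilde P+\tilde P^T}{2}.
$$
Fix a sequence $m_n\to\infty$, growing as slowly as we please. We call the thresholds *admissible* if $|\mathcal N_i|\ge m_n$ for all $i$. Our bounds hold for all admissible thresholds simultaneously, so they cover quantile rules, cross-validation and oracles that know $P$. The two losses are
$$
\operatorname{MSE}(Q)=n^{-2}\|Q-P\|_F^2,\qquad d_{2,\infty}^2(Q,P)=\max_i n^{-1}\|Q_{i\cdot}-P_{i\cdot}\|_2^2 .
$$

### 2.2. Two-step dissimilarities

Let $B=A^2$, so that $B_{ik}$ counts the common neighbors of $i$ and $k$, and $B_{kk}$ is the degree of $k$. Up to a monotone transformation, Zhang et al. (2017) use
$$
D_\infty(i,j)=\max_{k\ne i,j}|B_{ik}-B_{jk}|.
$$

**Definition 1 (Two-step dissimilarity).** For a pair $(i,j)$, define the record of node $k$ as
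$$
T_k=\bigl(A_{ik},\,A_{jk},\,B_{ik},\,B_{jk},\,B_{kk}1\{B_{ik}+B_{jk}>0\}\bigr).
$$
A dissimilarity is *two-step* if $D(i,j)=\Phi_n(T_i,T_j,\{T_k:k\ne i,j\})$, where the last argument is a multiset and $\Phi_n$ is any real function. The function $\Phi_n$ may depend on $f$.

Besides $D_\infty$, the class contains the $\ell_1$ distance between rows of $B$ (Lovász & Szegedy, 2010), the $\ell_2$ distance (Auerbach, 2022), and their versions with Jaccard or cosine indices in place of raw counts. It also contains the difference of degrees, the Hamming distance between rows of $A$, and every function of the entries $(i,i)$, $(i,j)$ and $(j,j)$ of $A,A^2,A^3$ and $A^4$.

### 2.3. Lower bounds on the error rate

**Definition 2 (Zhang et al., 2017).** A graphon belongs to $\mathcal F_{\delta;L}$ if $[0,1]$ can be partitioned into intervals of length at least $\delta$ so that, on each product of two intervals, the graphon is $L$-Lipschitz in each argument.

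Write $r_n=(\log n/n)^{1/2}$. Theorem 1 of Zhang et al. (2017) states that if $\delta/r_n\to\infty$, $D=D_\infty$, and each neighborhood contains a fraction $r_n$ of the nodes, then $d^2_{2,\infty}(\tilde P,P)\le Cr_n$ with probability tending to one, uniformly over $\mathcal F_{\delta;L}$. The same bound follows for $\operatorname{MSE}(\tilde P)$ and $\operatorname{MSE}(\hat P)$.

We call a sequence of graphons *uniformly smooth* if its derivatives of each order are bounded uniformly in $n$. All statements concern sufficiently large $n$.

**Theorem 1.** *For every $\epsilon>0$ there are uniformly smooth graphons $f_n\in\mathcal F_{1;4}$ of bounded rank with the following property. For every sequence of two-step dissimilarities, with probability tending to one, all admissible thresholds give*
$$
\min\{\operatorname{MSE}(\tilde P),\operatorname{MSE}(\hat P)\}\ge n^{-1/2-\epsilon}.
$$

Since $\mathcal F_{1;4}\subset\mathcal F_{\delta;L}$ for $L\ge4$, the upper and lower bounds together determine the exponent.

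**Corollary 1.** *Let $L\ge4$ and $\delta/r_n\to\infty$. The supremum of all $s$ for which some two-step smoother with admissible thresholds has mean squared error $O_p(n^{-s})$ uniformly over $\mathcal F_{\delta;L}$ is $1/2$.*

For $D_\infty$ the logarithm is also necessary.

**Theorem 2.** *For every $L>0$ there are $c>0$ and uniformly smooth graphons $f_n\in\mathcal F_{1;L}$ of rank three such that, for $D=D_\infty$, with probability tending to one, all admissible thresholds give*
$$
\min\{\operatorname{MSE}(\tilde P),\operatorname{MSE}(\hat P)\}\ge c\,(\log n/n)^{1/2}.
$$

**Theorem 3.** *Let $L>0$ and $\delta/r_n\to\infty$. There are $c>0$ and $f_n\in\mathcal F_{\delta;L}$ such that, for $D=D_\infty$, with probability tending to one, all admissible thresholds give*
$$
d_{2,\infty}^2(\hat P,P)\ge c\,\bigl\{(\log n/n)^{1/3}+\delta^{-1}(\log n/n)^{1/2}\bigr\}.
$$

Thus, under the conditions that give $\tilde P$ the row-wise rate $r_n$, no fixed rate can be guaranteed for $\hat P$.

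To our knowledge these are the first lower bounds of their kind. The lower bound of Zhang et al. (2017, Theorem 2) concerns the row-wise loss and relies on pieces of length close to $r_n$. Issartel (2021) gives a minimax lower bound for estimating the distances between graphon slices, which does not bound the error in $P$. Aalipur & Kilby (arXiv:2602.02319) obtain the rate $n^{-2/3}$ for a leave-one-out smoother, assuming that the population version of $D_\infty$ dominates a fixed multiple of the slice distance. For the estimators of Section 2.1, Theorem 1 shows that smoothness and low rank cannot replace such an assumption.

The graphons in Theorems 1 and 2 are easy for other methods. If $P$ has rank at most $k$, the best rank-$k$ approximation of $A$ has mean squared error at most $8k\|A-P\|_{\rm op}^2/n^2=O_p(1/n)$. Averaging can also beat the exponent $1/2$ once the dissimilarity uses the whole matrix, as the following simple consequence of Xu (2018) shows.

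**Proposition 1.** *Let $\check P$ be $A$ with its singular values below $4n^{1/2}$ set to zero. Let $\mathcal N_i$ consist of the $\lceil n^{2/3}\rceil$ nodes $j\ne i$ with the smallest $\|\check P_{i\cdot}-\check P_{j\cdot}\|_2$. Then $\operatorname{MSE}(\tilde P)=O_p(n^{-2/3})$ uniformly over $\mathcal F_{1;L}$.*

## 3. Graphons on which neighborhood selection fails

We first construct the graphons of Theorem 1. Put
$$
\gamma=\min(\epsilon/3,\,1/100),\qquad \lambda=n^{-\gamma},\qquad \phi=\lambda n^{-1/4}.
$$
Let $R$ be a large integer depending only on $\gamma$, specified in the proof of Lemma 3. Divide $[0,1/3]$ into equal intervals $I_0,\dots,I_R$. Let $\psi:[0,1]\to[-1,1]$ be smooth, vanish near the endpoints, equal one on some interval, and satisfy $\psi(1-x)=-\psi(x)$. Let $g_a$ be $\psi$ rescaled to $I_a$ and extended by zero. Let $b:[0,1]\to[0,1]$ be smooth, with $b=1$ on $[0,1/3]$, $b=0$ on $[1/2,1]$ and $|b'|\le7$. Define
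$$
\begin{aligned}
F(u,v)&=\tfrac12\Bigl\{b(u)b(v)+\phi\, g_0(u)g_0(v)+\lambda\sum_{a=1}^R g_a(u)g_a(v)\Bigr\},\\
f_n(u,v)&=F(u,1-v)+F(v,1-u).
\end{aligned}\tag{1}
$$
These graphons are uniformly smooth, have rank at most $2R+4$, and belong to $\mathcal F_{1;4}$. The network is bipartite. It carries one weak pattern of strength $\phi$ and $R$ stronger patterns, which we call decoys.

Here is the informal idea. Suppose $\xi_i,\xi_j\in I_0$. The weak pattern moves $B_{ij}$ by only about $\lambda^2$ standard deviations. It also moves $B_{ik}$ and $B_{jk}$ by that amount for other nodes $k$ in $I_0$, which could be detected by pooling over $k$. However, row $j$ of $A$ has a chance correlation with each decoy, and this moves $B_{jk}$ by about $\lambda$ standard deviations for $k$ in $I_a$. The records therefore resemble a sample from a mixture of nearly coincident normal laws. A sample of size $n$ reveals only about the first $1/(2\gamma)$ moments of the mixing law, and with enough decoys, their random contribution to these moments hides the weak pattern.

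The precise conclusion is that the neighbors selected from $I_0$ are spread evenly over it, wherever $\xi_i$ lies. For $G\subset I_0$, let
$$
S_G(t)=|\{j\ne i:\xi_j\in G,\ D(i,j)\le t\}|.
$$

**Proposition 2.** *Under (1), let $G,G'\subset I_0$ have equal Lebesgue measure. Conditionally on $\xi_i$,*
$$
\Xi_i=\sup_t\frac{|S_G(t)-S_{G'}(t)|}{S_G(t)+S_{G'}(t)+m_n}\longrightarrow0
$$
*in probability, uniformly over $\xi_i\in I_0$ and all two-step dissimilarities.*

Theorems 2 and 3 use a simpler device. We arrange that the maximum in $D_\infty$ is attained at a noisy node $k$ that carries no information about the signal. Let $\kappa=\min(1/2,L/20)$ and $p=(\kappa/200)^2$. Let $\chi:[0,1]\to[0,1]$ be smooth with $|\chi'|\le9$, and equal to $1$ on $[0,1/8]$, to $p$ on $[1/4,3/8]$ and to $0$ on $[1/2,1]$. Let $g:[0,1]\to[0,1]$ be smooth, supported in $[1/4,5/16]$, and equal to one on some interval. For $w\le1/2$, let $h:[0,1]\to[0,1]$ be supported in $[1-w,1]$ and equal to one on $[1-w/2,1]$. Define
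$$
f_n(u,v)=\kappa\chi(u)\chi(v)+\theta\{g(u)h(v)+h(u)g(v)\},\qquad \theta^2w=p\,r_n. \tag{2}
$$
Table 1 lists the three cases we need. In each of them $\theta\to0$, $r_n=o(\theta)$, and $nw\theta\ge pnr_n$.

**Table 1.** *Parameters of the graphon (2)*

| Case | $w$ | $h$ | $\theta^2$ | Family |
|---|---|---|---|---|
| (i) | $1/2$ | fixed and smooth | $2pr_n$ | $\mathcal F_{1;L}$ |
| (ii) | $r_n^{1/3}$ | piecewise linear, slope at most $2/w$ | $pr_n^{2/3}$ | $\mathcal F_{1;L}$ |
| (iii) | $\delta\le1/2$ | indicator of $[1-w,1]$ | $pr_n/\delta$ | $\mathcal F_{\delta;L}$ |

## 4. Discussion

The maximum norm chosen by Zhang et al. (2017) attains the best worst-case exponent available to any two-step dissimilarity. A faster smoother of the form in Section 2.1 must use more of the network when it compares two nodes.

Theorem 1 is an asymptotic statement, and the number of decoys it uses is large. It does not decide whether some two-step dissimilarity improves on $D_\infty$ by a factor $n^{o(1)}$. We have not proved an upper bound matching Theorem 3. Our risk bounds do not cover iterated smoothing, leave-one-out smoothing, or averaging over $\mathcal N_i\times\mathcal N_j$, although Proposition 2 applies to the neighborhoods used in the last of these. We also do not know the best exponent when the records include entries of $A^3,\dots,A^s$ for a fixed $s$.

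## 5. Proofs

We write $\tilde O(x)$ for a quantity bounded in norm by $C(\log n)^Cx$. A quantity is *negligible* if it is $O(n^{-s})$ for every $s$, and an event is negligible if its probability is. Constants never depend on the dissimilarity. By Markov's inequality, a negligible event has negligible conditional probability outside a negligible set of conditioning values.

### 5.1. Two probability lemmas

**Lemma 1.** *Let $S$ be a sum of $M\asymp n$ independent Bernoulli variables with means $(1+\eta_l)/2$, where $|\eta_l|\le\lambda$. Put $m=M^{-1/2}\sum\eta_l$ and $v=1-M^{-1}\sum\eta_l^2$. If $s$ is an integer and $x=(2s-M)M^{-1/2}$ satisfies $x-m=\tilde O(1)$, then*
$$
\operatorname{pr}(S=s)=2(2\pi Mv)^{-1/2}e^{-(x-m)^2/(2v)}\{1+\tilde O(\lambda n^{-1/2})\}.
$$

*Proof.* Let $K$ be the cumulant generating function of $S$. Then $K''(0)=Mv/4$ and $s-K'(0)=M^{1/2}(x-m)/2$. The solution of $K'(t)=s$ is $\tilde O(n^{-1/2})$. Between $0$ and $t$, all tilted success probabilities are $1/2+O(\lambda)$, so $K'''=O(\lambda M)$ there. Hence
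$$
K(t)-ts=-\frac{(x-m)^2}{2v}+O(\lambda M|t|^3),\qquad K''(t)=K''(0)\{1+O(\lambda|t|)\}.
$$
We have $\operatorname{pr}(S=s)=e^{K(t)-ts}\operatorname{pr}_t(S=s)$, where $S$ has mean $s$ under the tilted law $\operatorname{pr}_t$. Under that law, the characteristic function of $S-s$ has modulus at most $e^{-cM\omega^2}$ for $|\omega|\le\pi$. For $|\omega|\le n^{-1/2}\log n$, its real part is $e^{-K''(t)\omega^2/2}\{1+O(M\omega^4+M^2\omega^6)\}$. Fourier inversion gives $\operatorname{pr}_t(S=s)=\{2\pi K''(t)\}^{-1/2}\{1+\tilde O(1/n)\}$. ∎

A neighborhood may contain a vanishing fraction of the nodes, so we need multiplicative bounds for rare events. Part (a) below follows the composition argument of Dwork et al. (2010). Part (b) is a hypercontractive inequality (Ahlswede & Gács, 1976), proved through its entropy form as in Carlen & Cordero-Erausquin (2009).

**Lemma 2.** *All laws in this lemma have finite support.*

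*(a) Suppose $\pi/\pi'=1+\tilde O(\lambda n^{-1/2})$ on a set whose complement is negligible under both $\pi$ and $\pi'$. Then, for $m\le n$ and every event $\mathcal E$, $\pi^{\otimes m}(\mathcal E)\le\{1+\tilde O(\lambda)\}\pi'^{\otimes m}(\mathcal E)$ up to a negligible term.*

*(b) Let $(X_k,X_k')$ be independent pairs. Suppose the mass function of each pair lies between $1-\rho$ and $1+\rho$ times the product of its marginals, where $\rho<1$. Then, for all sets $\mathcal B$ and $\mathcal B'$,*
$$
\operatorname{pr}(X\in\mathcal B,X'\in\mathcal B')\le\{\operatorname{pr}(X\in\mathcal B)\operatorname{pr}(X'\in\mathcal B')\}^{1-\rho}.
$$

*Proof.* (a) Conditioning both laws on the given set changes the product laws negligibly. Afterwards $\log(\pi/\pi')=\tilde O(\lambda n^{-1/2})$, and its mean under $\pi$ is at most $\chi^2(\pi,\pi')=\tilde O(\lambda^2/n)$. By Hoeffding's inequality, the log likelihood ratio of the sample is at most $\tilde O(\lambda)$ outside a negligible event.

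(b) Let $\pi$ be the law of one pair, with marginals $\pi_1,\pi_2$. Let $q\ll\pi$ have marginals $q_1,q_2$, and put $u_r=q_r/\pi_r$ and $K_r=\operatorname{KL}(q_r\|\pi_r)$. The signed measure $\pi-\pi_1\otimes\pi_2$ has zero marginals, so Pinsker's inequality gives
$$
E_\pi(u_1u_2)\le1+\rho\|q_1-\pi_1\|_1\|q_2-\pi_2\|_1\le1+\rho(K_1+K_2).
$$
By the variational formula for relative entropy,
$$
\operatorname{KL}(q\|\pi)\ge E_q\log(u_1u_2)-\log E_\pi(u_1u_2)\ge(1-\rho)(K_1+K_2).
$$
This inequality extends to the whole sequence of pairs. To see this, apply it to each term of the chain rule, and use convexity to replace conditioning on $(X_{<k},X'_{<k})$ by conditioning on $X_{<k}$ or on $X'_{<k}$. Now let $q$ be the joint law conditioned on $\mathcal B\times\mathcal B'$. Its relative entropy is $-\log\operatorname{pr}(X\in\mathcal B,X'\in\mathcal B')$. Those of its two marginals are at least $-\log\operatorname{pr}(X\in\mathcal B)$ and $-\log\operatorname{pr}(X'\in\mathcal B')$. ∎

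### 5.2. Proof of Proposition 2

Let $U,U',V',V$ be the sets of nodes with positions in $[0,1/3]$, $(1/3,1/2]$, $(1/2,2/3)$ and $[2/3,1]$. We call the nodes of $U\cup U'$ left nodes. Let $V_a=\{l:1-\xi_l\in I_a\}$ and $h_{al}=g_a(1-\xi_l)$.

Throughout the proof we condition on these sets, on the positions in $U'\cup V'$, on all edges at $V'$, and on $\xi_i\in I_0$. We may assume that $|V_a|=n/\{3(R+1)\}+\tilde O(n^{1/2})$. The remaining positions are still independent and uniform on their intervals, because the edge probabilities at $V'$ do not depend on them. For $l\in V$,
$$
P_{kl}=\begin{cases}\frac12\bigl\{1+\phi g_0(\xi_k)h_{0l}+\lambda\sum_{a\ge1}g_a(\xi_k)h_{al}\bigr\},&k\in U,\\[2pt] \frac12 b(\xi_k),&k\in U'.\end{cases}
$$

Let $\mathcal H_0$ consist of the positions in $V$ and row $i$ of $A$. Split $V$ into the two halves $V^e=\{l\in V:A_{il}=e\}$, $e=0,1$. For distinct left nodes $j,k\ne i$, put
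$$
\ell_k=\Bigl(\sum_{l\in V^e}A_{kl}\Bigr)_{e=0,1},\qquad X^j_k=\Bigl(\sum_{l\in V^e}A_{jl}A_{kl}\Bigr)_{e=0,1}.
$$
Let $\mathcal H$ consist of $\mathcal H_0$ and all the $\ell_k$, and let $X^j=(X^j_k)_k$.

Every two-step dissimilarity $D(i,j)$ is a function of $(\mathcal H,X^j)$. Indeed, these variables determine the record of each left node. Every other node has the record $(A_{ik},A_{jk},0,0,0)$. These records are fixed for $k\in V'$, and their multiset over $k\in V$ is determined by $\mathcal H_0$ and $\ell_j$.

The first lemma shows that $(\mathcal H,X^j)$ says almost nothing about the position of $j$ within $I_0$.

**Lemma 3.** *For $j\in U\setminus\{i\}$, $u,u'\in I_0$, and every event $\mathcal E$ determined by $(\mathcal H,X^j)$,*
$$
\operatorname{pr}(\mathcal E\mid\xi_j=u)\le(1+\lambda^{1/3})\operatorname{pr}(\mathcal E\mid\xi_j=u')+n^{-3}.
$$

*Proof of Lemma 3.* Write $y=(A_{jl})_{l\in V}$. The values of $(A_{il},y_l)$ split $V$ into four cells. Given $\mathcal H_0$, the event $\mathcal E$ depends only on the cell sizes and on the number of neighbors that each other left node has in each cell. The probability $\Pi(y)=\operatorname{pr}(\mathcal E\mid\mathcal H_0,y)$ does not depend on $\xi_j$.

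Let $N=n/12$. For $a\ge1$ define $\zeta_a=(w_a,z_a)\in\mathbb R^2\times\mathbb R^2$ by
$$
w_{ae}=(2N)^{-1/2}\sum_{l\in V^e}h_{al},\qquad z_{ae}=(2N)^{-1/2}\sum_{l\in V^e}(2y_l-1)h_{al}.
$$
Thus $\zeta_a$ is the image of the four cell sums $N^{-1/2}\sum_{l\in c}h_{al}$ under a fixed orthogonal matrix $O$. Define $\zeta_0$ by the same formulas with the additional factor $\phi/\lambda=n^{-1/4}$. All the $w_a$ are determined by $\mathcal H_0$.

With $\beta=(R+1)^{-1}\int\psi^2$, call $y$ *regular* if, for every cell $c$ and every $a\ge1$,
$$
|c|=N+\tilde O(n^{1/2}),\quad \sum_{l\in c}h_{al}^2=\beta N+\tilde O(n^{1/2}),\quad \zeta_a=\tilde O(1),\quad \zeta_0=\tilde O(\lambda). \tag{3}
$$
Given $\xi_j\in I_0$, the triples $(\xi_l,A_{il},y_l)$ are independent over $l\in V$. Outside $V_0$, the variables $A_{il}$ and $y_l$ are independent fair coins, independent of $\xi_l$. Within $V_0$, each cell has probability $1/4+O(\phi^2)$ because $\int\psi=0$, and $E(h_{0l}1\{l\in c\})=O(\phi)$. Since $n\phi^2\le n^{1/2}$, Hoeffding's inequality gives (3) outside a negligible event.

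*Step 1: only finitely many moments matter.* Define polynomials $p_\alpha$, for multi-indices $\alpha=(\alpha_1,\dots,\alpha_4)$, by
$$
\exp\bigl(\langle\omega,\zeta\rangle-\beta\|\omega\|^2/2\bigr)=\sum_\alpha p_\alpha(\zeta)\,\omega^\alpha/\alpha!.
$$
Then $p_\alpha(\zeta)$ equals $\zeta^\alpha$ plus terms of lower degree in the same variables. Put
$$
\Psi_\alpha(y)=\zeta_0^\alpha+\sum_{a=1}^Rp_\alpha(\zeta_a),\qquad J=\lceil1/(2\gamma)\rceil,\qquad \mathcal A=\{\alpha:|\alpha|\le J,\ \alpha_3+\alpha_4\ge1\}.
$$
Let $\nu=|\mathcal A|$. We fix the number of decoys at $R=64J^2\nu^2$.

Suppose $y$ and $y'$ are regular for the same $\mathcal H_0$, have the same cell sizes, and satisfy $\Psi_\alpha(y)-\Psi_\alpha(y')=\tilde O(n^{-1/2})$ for all $\alpha\in\mathcal A$. We claim that, up to a negligible term,
$$
\Pi(y)\le\{1+\tilde O(\lambda)\}\Pi(y'). \tag{4}
$$

The cell counts of different left nodes are independent. For nodes in $U'$ their law depends only on the cell sizes. For nodes $k\in U\setminus\{i,j\}$ they have a common law $\pi_y$. Standardize the count $n_c$ in cell $c$ as $(2n_c-|c|)|c|^{-1/2}$, and let $x$ be the image of the resulting vector under $O$. The event $\|x\|>\log n$ is negligible.

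Suppose $\xi_k\in I_a$ and $g_a(\xi_k)=r$. By (3), the four means $m$ in Lemma 1 are mapped by $O$ to $r\lambda\zeta_a+\tilde O(\lambda n^{-1/2})$. The four variances $v$ are $1-\beta r^2\lambda^2+\tilde O(\lambda n^{-1/2})$ if $a\ge1$. If $a=0$ they are $1+O(\phi^2)=1+O(\lambda n^{-1/2})$.

Let $L_\beta(x,\zeta,t)$ be the ratio of the normal density with mean $t\zeta$ and covariance $(1-\beta t^2)I$ to the standard normal density. Mehler's formula expands it in the Hermite polynomials $H_\alpha$:
$$
L_\beta(x,\zeta,t)=\sum_\alpha t^{|\alpha|}H_\alpha(x)p_\alpha(\zeta)/\alpha!.
$$
The same formula holds for $L_0$, with $\zeta^\alpha$ in place of $p_\alpha(\zeta)$. For $|t|\le\lambda$ and $x,\zeta=\tilde O(1)$, the derivative of order $J+1$ in $t$ is $\tilde O(1)$. Truncating at order $J$ therefore costs $\tilde O(\lambda^{J+1})=\tilde O(\lambda n^{-1/2})$.

The index $a$ is uniform on $\{0,\dots,R\}$ and is independent of $r$. So, for $\|x\|\le\log n$, Lemma 1 gives
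$$
\frac{\pi_y(x)}{\pi_*(x)}=1+\sum_{1\le|\alpha|\le J}\frac{\lambda^{|\alpha|}E(r^{|\alpha|})}{(R+1)\,\alpha!}H_\alpha(x)\Psi_\alpha(y)+\tilde O(\lambda n^{-1/2}),
$$
where $\pi_*(x)=e^{-\|x\|^2/2}\prod_c2(2\pi|c|)^{-1/2}$. The right side is $1+\tilde O(\lambda)$. Terms with $\alpha\notin\mathcal A$ depend only on the $w_a$, so they agree for $y$ and $y'$. Hence $\pi_y/\pi_{y'}=1+\tilde O(\lambda n^{-1/2})$ on this set, and Lemma 2(a) proves (4).

*Step 2: the decoys can move these moments in every direction.* For $z=(z_1,\dots,z_R)\in\mathbb R^{2R}$, let
$$
\Gamma(z)=\Bigl(\sum_{a=1}^Rp_\alpha(w_a,z_a)\Bigr)_{\alpha\in\mathcal A},
$$
and let $\dot\Gamma$ be its Jacobian matrix. Let $\mathcal Z$ be the set of $z$ with $\|z\|\le\log n$ at which the smallest eigenvalue of $\dot\Gamma\dot\Gamma^T$ is at least $\lambda^{1/4}$. We claim that any random vector $\tilde z$ within distance $O(n^{-1/2})$ of the actual $z$ satisfies
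$$
\operatorname{pr}(\tilde z\notin\mathcal Z\mid\xi_j=u)=\tilde O(n^{-4}). \tag{5}
$$

We have $\dot\Gamma\dot\Gamma^T=\sum_aM(\zeta_a)$, where $M(\zeta)$ is the Gram matrix of the gradients $\nabla_zp_\alpha(\zeta)$, $\alpha\in\mathcal A$. A vector $(c_\alpha)$ in the kernel of every $M(\zeta)$ would make $\sum c_\alpha p_\alpha$ independent of $z$. Inspection of the terms of highest degree shows that this vector must be zero. We can therefore choose points one at a time, each reducing the common kernel until it is trivial. It follows that
$$
Q(\zeta_1,\dots,\zeta_\nu)=\det\{M(\zeta_1)+\dots+M(\zeta_\nu)\}
$$
is a nonzero polynomial. Its degree $d$ is at most $2J\nu$.

Within a ball of radius $\tilde O(1)$, the set $\{|Q|\le\eta\}$ has volume $\tilde O(\eta^{1/(2J\nu)})$ for small $\eta$. This is trivial if $d=0$. Otherwise, rotate coordinates so that the $d$th power of the first variable has a nonzero coefficient. On each line in that direction, the set then lies within $C\eta^{1/d}$ of one of $d$ complex roots.

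The vectors $\zeta_1,\dots,\zeta_R$ are independent. Given the cells and the values $|h_{al}|$, the four cell sums defining $\zeta_a$ are independent sums with random signs, because $\psi(1-x)=-\psi(x)$. Outside a negligible event, each sum has at least $cn$ terms of modulus one. Thus $\zeta_a$ falls in any given cube of side $n^{-1/2}$ with probability $O(n^{-2})$. Covering the sublevel set by such cubes shows that $|Q(\zeta_1,\dots,\zeta_\nu)|=\tilde O(\lambda^{1/4})$ has probability $\tilde O(\lambda^{1/(8J\nu)})$.

Divide the decoys into $64J^2\nu$ blocks of size $\nu$. Apart from a negligible event, $\tilde z\notin\mathcal Z$ forces $|Q|=\tilde O(\lambda^{1/4})$ on every block. By independence this has probability $\tilde O(\lambda^{8J})=\tilde O(n^{-4})$, which proves (5).

*Step 3: the decoys absorb a change in the signal.* Given $\mathcal H_0$, within each $V_a\cap V^e$ with $a\ge1$, form as many disjoint pairs $(l,l')$ with $h_{al}=1$ and $h_{al'}=-1$ as possible. Let $\mathcal K$ consist of $\mathcal H_0$, the sums $y_l+y_{l'}$ over these pairs, and the entries of $y$ at unpaired nodes outside $V_0$. The law of $\mathcal K$ is the same for all $\xi_j\in I_0$.

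Given $\mathcal K$, two independent parts of $y$ remain random. One is its restriction $y^0$ to $V_0$. The other consists of independent fair choices of which member equals one in each pair with $y_l+y_{l'}=1$. These choices affect neither the cell sizes nor the sums of squares in (3), and they affect $\Pi$ only through $z$. We write $\Pi(y^0,z)$ accordingly.

Outside a negligible set of $\mathcal K$, the coordinates of $z$ are independent shifted simple random walks with order $n$ steps, lattice spacing $4(2N)^{-1/2}$, mean $\tilde O(1)$ and variance of order one. Add to $z$ an independent vector, uniform on the centered lattice cell, to obtain $\tilde z$. Write $[\,\cdot\,]$ for rounding to the lattice, so that $z=[\tilde z]$. By Lemma 1, on a ball of radius $\tilde O(1)$ the conditional density $\varrho$ of $\tilde z$ is $1+\tilde O(n^{-1/2})$ times a normal density with these means and variances.

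Let $s(y^0)$ be the pair of sums of $y^0$ over $V_0\cap V^0$ and $V_0\cap V^1$. Call $y^0$ *typical* if these sums are within $n^{1/2}\log n$ of half the sizes of the two sets, and $\|\zeta_0\|\le\lambda\log n$. Atypical values are negligible for every $\xi_j\in I_0$. Take typical $y^0$ and $y'^0$ with $s(y^0)=s(y'^0)$, and put
$$
\Delta=\bigl(\zeta_0^\alpha-\zeta_0'^{\,\alpha}\bigr)_{\alpha\in\mathcal A}=\tilde O(\lambda).
$$

Consider the vector field $\dot\Gamma^T(\dot\Gamma\dot\Gamma^T)^{-1}\Delta$. Within distance $\lambda^{1/3}$ of $\mathcal Z$, the smallest eigenvalue of $\dot\Gamma\dot\Gamma^T$ is at least $\lambda^{1/4}/2$. There the field is $\tilde O(\lambda^{3/4})$ and its derivative is $\tilde O(\lambda^{1/2})$. Its time-one flow $\tau$ is therefore defined and injective on $\mathcal Z$, moves points by $\tilde O(\lambda^{3/4})$, and has Jacobian determinant $1+\tilde O(\lambda^{1/2})$. Moreover, on $\mathcal Z$,
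$$
\Gamma(\tau z)=\Gamma(z)+\Delta,\qquad \varrho(\tau z)=\{1+\tilde O(\lambda^{3/4})\}\varrho(z).
$$
Outside a negligible set of $\mathcal K$, the rows $(y^0,[z])$ and $(y'^0,[\tau z])$ are regular for every $z\in\mathcal Z$. They have equal cell sizes. Their values of $\Psi_\alpha$ differ only by the rounding error, which is $\tilde O(n^{-1/2})$. Applying (4) and changing variables gives, up to a negligible term,
$$
\int_{\mathcal Z}\Pi(y^0,[z])\varrho(z)\,dz\le\{1+\tilde O(\lambda^{1/2})\}\int\Pi(y'^0,[z])\varrho(z)\,dz. \tag{6}
$$

*Step 4: averaging over $y^0$.* Given $\mathcal K$, the two coordinates of $s(y^0)$ are independent Bernoulli sums. Since $\sum_{l\in V^e}h_{0l}=\tilde O(n\phi)$, Lemma 1 applies to them with $m=\tilde O(\phi^2n^{1/2})=\tilde O(\lambda^2)$ and $v=1+O(\phi^2)$. Hence each value of $s$ attained by a typical $y^0$ has probabilities under $\xi_j=u$ and $\xi_j=u'$ whose ratio is $1+\tilde O(\lambda^2)$.

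For each such $s$, let $F_s\in[0,1]$ be the minimum of the integral on the right of (6) over typical $y'^0$ with $s(y'^0)=s$. Up to negligible terms,
$$
\begin{aligned}
\operatorname{pr}(\mathcal E,\tilde z\in\mathcal Z\mid\mathcal K,\xi_j=u)&\le\{1+\tilde O(\lambda^{1/2})\}\sum_s\operatorname{pr}(s\mid\mathcal K,\xi_j=u')F_s\\
&\le\{1+\tilde O(\lambda^{1/2})\}\operatorname{pr}(\mathcal E\mid\mathcal K,\xi_j=u').
\end{aligned}
$$
Integrating over $\mathcal K$ and using (5) proves Lemma 3. ∎

Lemma 3 concerns one candidate $j$. Different candidates are compared through the same third nodes, and the threshold may depend on all of them. The next lemma controls this dependence. Put $\mu_G(t)=E\{S_G(t)\mid\mathcal H\}$.

**Lemma 4.** *Outside a negligible set of $\mathcal H$, for all $t$ and all measurable $G\subset I_0$,*
$$
\operatorname{var}\{S_G(t)\mid\mathcal H\}\le C\{\lambda^{1/2}\mu_G(t)^2+\mu_G(t)+1\}.
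$$

*Proof of Lemma 4.* For left nodes $k\ne i$, let $Y_k=(\xi_k,A_{k\cdot})$. These variables are independent given $\mathcal H_0$. They remain independent given $\mathcal H$, because $\ell_k$ depends only on $\mathcal H_0$ and $Y_k$.

Fix $j\ne j'$ with $\xi_j,\xi_{j'}\in I_0$, and first condition on $\mathcal H_0,Y_j,Y_{j'}$. Rows $i,j,j'$ split $V$ into eight cells. As in (3), outside a negligible event each cell $c$ satisfies
$$
|c|=N/2+\tilde O(n^{1/2}),\qquad\sum_{l\in c}h_{0l}=\tilde O(n\phi),\qquad\sum_{l\in c}h_{al}=\tilde O(n^{1/2})\quad(a\ge1).
$$
Take another left node $k$, and put $p_k=b(\xi_k)/2$. We claim that, outside a negligible set of values of $\ell_k$, the law of $(X_k^j,X_k^{j'})$ given $\ell_k$ is within negligible total variation distance of a law satisfying the hypothesis of Lemma 2(b) with $\rho=\tilde O(\lambda)$.

Suppose first that $p_k\ge n^{-9/10}$. Let $\sigma^2=Np_k(1-p_k)/2$, and let $u_c$ be the number of neighbors of $k$ in $c$, minus $p_k|c|$. When all $u_c=\tilde O(\sigma)$, their joint mass function is
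$$
\{1+\tilde O(\lambda)\}(2\pi\sigma^2)^{-4}\exp\Bigl\{-\sum_cu_c^2/(2\sigma^2)\Bigr\}.
$$
For $k\in U$ this follows from Lemma 1, applied given $\xi_k$ with $m=\tilde O(\lambda)$. For $k\in U'$ it follows from Stirling's formula for binomial probabilities, whose relative error here is $\tilde O(1/\sigma)=\tilde O(n^{-1/20})$.

Within each half $V^e$, index the four cells by $(A_{jl},A_{j'l})$. Then $4\sum u_c^2=s_0^2+s_1^2+s_2^2+s_3^2$, where
$$
\begin{aligned}
s_0&=u_{11}+u_{10}+u_{01}+u_{00},&s_1&=u_{11}+u_{10}-u_{01}-u_{00},\\
s_2&=u_{11}-u_{10}+u_{01}-u_{00},&s_3&=u_{11}-u_{10}-u_{01}+u_{00}.
\end{aligned}
$$
The value of $\ell_k$ fixes $s_0$. Given that value, $s_1$ and $s_2$ are affine functions of the corresponding coordinates of $X_k^j$ and $X_k^{j'}$. Given all three, $s_3$ ranges over a coset of $4\mathbb Z$.

Restrict to $\max_r|s_r|\le\sigma\log n$ in both halves. This discards a negligible event, by Bernstein's inequality, and all integer tables in this range are feasible. The sum of $\exp\{-s_3^2/(8\sigma^2)\}$ over the range is the same for every coset, up to a factor $1+O(1/\sigma)$. The restricted law of $(X^j_k,X^{j'}_k)$ is thus $1+\tilde O(\lambda)$ times a product law on a product set, as claimed.

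Suppose next that $p_k<n^{-9/10}$. Outside a negligible event, both coordinates of $\ell_k$ are at most $n^{1/9}$. Given $\ell_k$, the neighbors of $k$ in the two halves are independent uniform subsets of those sizes. Each $2\times2$ table of counts then has the multinomial mass function with equal cell probabilities, up to a factor $1+\tilde O(n^{1/9-1/2})$. Under that multinomial law the two margins are independent, so the claim holds in this case too.

For $j\in U\setminus\{i\}$, let $\mathcal E_j=\{\xi_j\in G,\ D(i,j)\le t\}$ and $q_{jj'}=\operatorname{pr}(\mathcal E_j\mid\mathcal H,Y_j,Y_{j'})$. Apply Lemma 2(b), together with the inequality $x^{1-\rho}\le n^{4\rho}x+n^{-4(1-\rho)}$ for $x\in[0,1]$. Outside a negligible event that depends on neither $t$ nor $G$,
$$
\operatorname{pr}(\mathcal E_j\cap\mathcal E_{j'}\mid\mathcal H,Y_j,Y_{j'})\le(1+\lambda^{1/2})q_{jj'}q_{j'j}+n^{-3}. \tag{7}
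$$
If either position lies outside $I_0$, (7) holds trivially.

For the rest of the proof we condition on $\mathcal H$. Write $S=S_G(t)$, $\mu=E(S)$, $q_j=\operatorname{pr}(\mathcal E_j\mid Y_j)$ and $\Delta_{jj'}=q_{jj'}-q_j$. For fixed $j$, the variables $\Delta_{jj'}$ are projections of $1_{\mathcal E_j}$ onto mutually orthogonal subspaces. Hence $\sum_{j\ne j'}E(\Delta_{jj'}^2)\le\mu$. Also, $E(\Delta_{jj'}q_{j'})=\operatorname{cov}(1_{\mathcal E_j},q_{j'})$, while $\operatorname{cov}(1_{\mathcal E_j},q_j)\ge0$ and $\operatorname{var}(\sum_jq_j)\le\mu$. Therefore
$$
\sum_{j\ne j'}E(q_{jj'}q_{j'j})\le\mu^2+2\operatorname{cov}\Bigl(S,\sum_jq_j\Bigr)+\mu\le\mu^2+2\{\mu\operatorname{var}(S)\}^{1/2}+\mu.
$$
Combining this with (7) gives
$$
\operatorname{var}(S)\le\lambda^{1/2}\mu^2+4\{\mu\operatorname{var}(S)\}^{1/2}+3\mu+1,
$$
which implies Lemma 4. ∎

We return to Proposition 2. For each $n$ the dissimilarity takes finitely many values, so it suffices to consider those thresholds and $t=-\infty$. Choose $t$, as a function of $\mathcal H$, to maximize $\mu_G(t)-(1+\lambda^{1/3})\mu_{G'}(t)$. The maximum is nonnegative. Apply Lemma 3 to the event $\{D(i,j)\le t\}$, average over $u\in G$ and $u'\in G'$, and sum over $j$. This shows that the maximum has expectation at most $n^{-2}$. The same holds with $G$ and $G'$ exchanged. So, with probability tending to one,
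$$
|\mu_G(t)-\mu_{G'}(t)|\le\lambda^{1/3}\{\mu_G(t)+\mu_{G'}(t)\}+1\quad\text{for all }t. \tag{8}
$$

Now fix $\eta\in(0,1)$. Consider the levels $b_r=\eta m_n(1+\eta)^r$, $r\ge0$, up to the first that exceeds $n$. For each level take the largest threshold with $\mu_G(t)<b_r$ and, if it exists, the smallest with $\mu_G(t)\ge b_r$. By Lemma 4 and Chebyshev's inequality,
$$
|S_G(t)-\mu_G(t)|\le\eta\max\{\mu_G(t),b_r\}
$$
at all these thresholds, except with conditional probability at most $C_\eta(\lambda^{1/2}\log n+1/m_n)=o(1)$. Monotonicity in $t$ then gives
$$
|S_G(t)-\mu_G(t)|\le3\eta\{\mu_G(t)+m_n\}\quad\text{for all }t.
$$
The same holds for $G'$. Since $\eta$ is arbitrary, these bounds and (8) prove Proposition 2. ∎

### 5.3. Proof of Theorem 1

Let $\bar g_i$ be the average of $g_0(\xi_j)$ over $j\in\mathcal N_i$. Apply Proposition 2 with $G=\{g_0>0\}$ and $G'=\{g_0<0\}$. For $\xi_i\in I_0$ and every admissible threshold,
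$$
|\bar g_i|\le\max\{S_G(t_i),S_{G'}(t_i)\}/|\mathcal N_i|\le1/2+\Xi_i.
$$
Since $\Xi_i\le1$, Proposition 2 and Markov's inequality give $\sum_{i:\xi_i\in I_0}\Xi_i=o_p(n)$.

Let $U_\pm=\{k:g_0(\xi_k)=\pm1\}$ and $V_\pm=\{l:h_{0l}=\pm1\}$. With probability tending to one, each of these sets has at least $cn$ nodes. For a matrix $Q$, write $Q(S,S')$ for the average of its entries over $S\times S'$, and put
$$
\Lambda(Q)=Q(U_+,V_+)-Q(U_+,V_-)-Q(U_-,V_+)+Q(U_-,V_-).
$$
Then $\Lambda(P)=2\phi$. By Hoeffding's inequality, with probability tending to one, every node $k$ satisfies
$$
\begin{aligned}
A(\{k\},V_+)-A(\{k\},V_-)&=\phi g_0(\xi_k)+O(r_n),\\
A(\{k\},U_+)-A(\{k\},U_-)&=\phi g_0(1-\xi_k)+O(r_n).
\end{aligned}
$$
Average these identities over the neighborhoods, and recall that $r_n=o(\phi)$. Uniformly over admissible thresholds,
$$
\Lambda(\tilde P)\le\{1+o_p(1)\}\phi,\qquad\Lambda(\tilde P^T)\le\{2+o_p(1)\}\phi.
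$$
Hence, with probability tending to one, $\Lambda(P-Q)\ge\phi/3$ for both $Q=\tilde P$ and $Q=\hat P$. On one of the four blocks, the average error then has modulus at least $\phi/12$. The Cauchy–Schwarz inequality gives
$$
\operatorname{MSE}(Q)\ge c\phi^2=cn^{-1/2-2\gamma}\ge n^{-1/2-\epsilon}.\qquad∎
$$

### 5.4. Proof of Theorems 2 and 3

Consider the graphon (2). We now let $W$, $U$ and $V$ be the sets of nodes with positions in $[0,1/8]$, $[1/4,3/8]$ and $[1/2,1]$. We first show that, with probability tending to one, all distinct $i,j\in U$ satisfy
$$
D_\infty(i,j)=D^0(i,j):=\max_{k\notin U\cup V}|B_{ik}-B_{jk}|. \tag{9}
$$

Let $k\in U\cup V$ be distinct from $i$ and $j$, and condition on the positions. Apart from three bounded terms, $B_{ik}-B_{jk}$ is a sum of the independent variables $(A_{il}-A_{jl})A_{kl}$. Rows $i$ and $j$ of $P$ differ only where $h(\xi_l)>0$, and with probability tending to one there are at most $2nw$ such nodes. The sum therefore has mean at most $2nw\theta^2=2pnr_n$ in modulus. All entries in rows $i,j,k$ of $P$ are at most $p$, so its variance is at most $2np^2$. Bernstein's inequality and a union bound give, with probability tending to one,
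$$
|B_{ik}-B_{jk}|\le8pnr_n\quad\text{for all such }i,j,k. \tag{10}
$$

Next split $W$ into sets $W_1$ and $W_2$, each with at least $n/17$ nodes. Outside a negligible event, rows $i$ and $j$ of $A$ differ at $\kappa pn/20$ or more nodes of $W_2$. Condition on everything except the edges between $W_1$ and $W_2$. The variables $B_{ik}-B_{jk}$, $k\in W_1$, are then independent, with a common variance $v\ge\kappa^2pn/40$. By the Berry–Esseen theorem, whatever its mean, each exceeds $(v\log n)^{1/2}/2$ in modulus with probability at least $n^{-1/4}$. So, outside a negligible event,
$$
D^0(i,j)\ge\kappa p^{1/2}nr_n/13>8pnr_n.
$$
Together with (10), this proves (9).

Nodes outside $U\cup V$ have no edges to $V$. Given the sets $U$ and $V$, the dissimilarity $D^0$ is therefore a function of the network with $V$ removed. The law of that network does not depend on the positions within $U$. Consequently, given $D^0$, the nodes of $U$ fall in $[1/4,5/16]$ independently with probability $1/2$.

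For $i\in U$, order $U\setminus\{i\}$ by $D^0(i,\cdot)$, breaking ties by node label. Let $Z_s$ count the nodes among the first $s$ that fall in $[1/4,5/16]$, and put
$$
\Xi_i'=\max_s|Z_s-s/2|/(s+m_n).
$$
The strong law of large numbers and bounded convergence give $E(\Xi_i')\to0$, so $\sum_{i\in U}\Xi_i'=o_p(n)$. Under (9), $\mathcal N_i\cap U$ is an initial segment of this order. Hence, for every admissible threshold, the average of $g(\xi_j)$ over $\mathcal N_i$ is at most $1/2+2\Xi_i'$.

Let $U_1$ and $U_0$ be the sets of nodes in $U$ with $g(\xi_k)=1$ and $g(\xi_k)=0$, and let $V_1=\{l:h(\xi_l)=1\}$. With probability tending to one, $|U_0|,|U_1|\ge cn$ and $|V_1|\ge nw/4$. Since $nw\theta/\log n\to\infty$ and $r_n=o(\theta)$, Bernstein's inequality gives, uniformly in $k$,
$$
A(\{k\},V_1)=\theta g(\xi_k)+o_p(\theta),\qquad A(\{k\},U_1)-A(\{k\},U_0)=\theta h(\xi_k)+o_p(\theta).
$$
Put $\Lambda'(Q)=Q(U_1,V_1)-Q(U_0,V_1)$, so that $\Lambda'(P)=\theta$. Uniformly over admissible thresholds,
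$$
\Lambda'(\tilde P)\le\tilde P(U_1,V_1)\le\{1/2+o_p(1)\}\theta,\qquad\Lambda'(\tilde P^T)\le\{1+o_p(1)\}\theta.
$$
Thus, with probability tending to one, $\Lambda'(P-Q)\ge\theta/5$ for both $Q=\tilde P$ and $Q=\hat P$. By the Cauchy–Schwarz inequality,
$$
\sum_{l\in V_1}\sum_{k\in U}(Q_{kl}-P_{kl})^2\ge cn|V_1|\theta^2. \tag{11}
$$

In case (i) of Table 1, $|V_1|\ge n/8$ and $\theta^2=2pr_n$, so (11) proves Theorem 2.

In every case, (11) shows that some column of $\hat P-P$ has squared norm at least $cn\theta^2$. This matrix is symmetric, so $d^2_{2,\infty}(\hat P,P)\ge c\theta^2$. Using case (ii) when $\delta\ge r_n^{1/3}$ and case (iii) otherwise proves Theorem 3. ∎

### 5.5. Proof of Proposition 1

We use the following inequality of Xu (2018). If the singular values of $A$ are thresholded at $\tau\ge2\|A-P\|_{\rm op}$, then
$$
\|\check P-P\|_F^2\le C(k\tau^2+\|P-P_k\|_F^2)
$$
for every matrix $P_k$ of rank at most $k$. With probability tending to one, $\|A-P\|_{\rm op}\le2n^{1/2}$. Approximating $f$ by a step function on $k=\lceil n^{1/3}\rceil$ equal intervals then gives $\|\check P-P\|_F^2=O_p(n^{4/3})$.

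Let $m=\lceil n^{2/3}\rceil$. An average of $m$ distinct rows of $A-\check P$ has squared norm at most $\|A-\check P\|^2_{\rm op}/m\le16n/m$. Therefore
$$
\|\tilde P_{i\cdot}-\check P_{i\cdot}\|_2^2\le\frac{32n}{m}+\frac2m\sum_{j\in\mathcal N_i}\|\check P_{j\cdot}-\check P_{i\cdot}\|_2^2.
$$
Sort the nodes by latent position, and cut them into consecutive groups of between $m+1$ and $2m+1$ nodes. With probability tending to one, every group spans an interval of length $O(n^{-1/3})$. By the definition of $\mathcal N_i$, the average over $\mathcal N_i$ above is at most the corresponding average over the other members of the group of $i$. Summing over $i$ and using the Lipschitz condition gives
$$
\|\tilde P-\check P\|_F^2\le12\|\check P-P\|_F^2+O_p(n^{4/3})=O_p(n^{4/3}).
$$
The triangle inequality completes the proof. ∎
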